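# Memory Does Not Accelerate Multiobjective Barzilai–Borwein Subspace Minimization in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

On one strongly convex quadratic with condition number $\kappa$, exact minimization over the gradient and the previous step reaches relative accuracy $\varepsilon$ in $O(\sqrt\kappa\log(1/\varepsilon))$ iterations. The subspace minimization Barzilai–Borwein method (SMBBMO) carries this idea to several objectives. We ask how many previous steps it must remember to recover the same rate on quadratics, and show that no number suffices.

For each fixed memory length and all large $\kappa$, there are two quadratics on which every stored step receives the coefficient zero, and $\Omega(\kappa\log(1/\varepsilon))$ iterations are needed. With unlimited memory, even with exact subspace minimization, two quadratics can force $\Omega(\kappa)$ iterations and five can force $\Omega(\kappa\log(1/\varepsilon))$. The bounds hold for suitable initial points, unit Wolfe steps and inactive safeguards. For steepest common descent directions with unlimited memory and exact minimization, the worst-case complexity on five or more quadratics is $\Theta(\kappa\log(1/\varepsilon))$.

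**Keywords:** multiobjective optimization; subspace minimization; Barzilai–Borwein directions; conjugate gradients; lower bounds

## 1. Introduction

We consider the multiobjective problem

$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x)),\tag{MOP}$$

where each $F_i$ is a strongly convex quadratic. For $m=1$, conjugate gradients improve the dependence on the condition number from $\kappa$ to $\sqrt\kappa$ on this class.

Fliege and Svaiter [4] developed steepest descent for several objectives, and Lucambio Pérez and Prudente [8] extended nonlinear conjugate gradients. Following the scalar approach of Yuan and Stoer [12], SMBBMO minimizes a model over the plane spanned by the Barzilai–Borwein (BB) direction of [1] and the last step. The method appears in Chen, Tang and Yang [2] and in Mahgoob [9], with proofs of global and linear convergence. He and Liu [5] give a related method. The outlook of [9] proposes subspaces with a longer history, which leads to our question:

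*How many previous steps must SMBBMO remember to attain the conjugate gradient rate on quadratics?*

For large $\kappa$, suitable initial points and the conventions of Section 3, we prove the following.

- **Finite memory can remain unused.** For each memory length $\ell$, there are two quadratics in dimension $2\ell+6$ on which every direction is a multiple of the BB direction. The convergence factor is at least $1-C_\ell/\kappa$ (Theorem 1). The case $\ell=1$ is SMBBMO itself.
- **Unlimited memory does not restore acceleration.** Two quadratics can force $\Omega(\kappa)$ iterations for a fixed reduction of the error (Theorem 2). Five can force $\Omega(\kappa\log(1/\varepsilon))$ (Theorem 3). Both bounds also hold when the model is replaced by the true objectives. The dimension grows with the number of iterations.
- **The last order is exact for steepest descent directions**, with unlimited memory and exact minimization (Corollary 1).

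The general first-order lower bound for multiobjective problems has order $\sqrt\kappa\log(1/\varepsilon)$ [11]. Nesterov's minimax scheme [10, §2.3], applied to $\max_i(F_i-F_i(x_0))$, attains this order. The slowdown is therefore caused by the subspace method.

Two scalar results are closest to ours. Knyazev and Lashuk [6] show that fully orthogonalized conjugate gradients can be as slow as steepest descent if the preconditioner is chosen adversarially at each step. Here all directions come from two or five fixed quadratics. Kuruzov, Dorofeev and Gasnikov [7] prove that short memories fail to accelerate on nonquadratic functions, whereas a window of length of order $\sqrt\kappa$ always accelerates. They prescribe a self-similar run with unused memory and attach an initial segment, a pattern that Theorem 1 shares. With several objectives, the failure occurs already on quadratics and survives unlimited memory.

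In all our examples, one objective determines the BB direction and a different one determines the point selected in the subspace.

Section 2 fixes notation. Section 3 defines the methods and shows how to prescribe their runs. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. Preliminaries

Let $A_i\succ0$ be the Hessian of $F_i$. Write $\langle x,y\rangle_i=\langle x,A_iy\rangle$ and $\|x\|_i^2=\langle x,x\rangle_i$, and set

$$\kappa(F)=\frac{\max_i\lambda_{\max}(A_i)}{\min_i\lambda_{\min}(A_i)}.$$

This number bounds both the individual condition numbers and the imbalance between the Hessians. We identify any finite-dimensional inner product space with $\mathbb R^n$. The letters $c,C$ denote positive constants.

### Measuring Pareto Optimality

As in [2, 9], the error is measured by

$$u_0(x)=\sup_y\min_i\{F_i(x)-F_i(y)\}.$$

It vanishes exactly at Pareto solutions, and $u_0(x)\le F_m(x)-\min F_m$. Relative accuracy $\varepsilon$ means $u_0(x_k)\le\varepsilon u_0(x_0)$.

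**Lemma 1.** Let $q_1,\dots,q_m$ be strictly convex. If $d$ minimizes $q_j$ on a subspace and $q_i(d)\le q_j(d)$ for all $i$, then $d$ is the unique minimizer of $\max_iq_i$ on that subspace.

*Proof.* Any other $d'$ in the subspace satisfies $\max_iq_i(d')\ge q_j(d')>q_j(d)=\max_iq_i(d)$. ∎

## 3. Subspace Minimization Barzilai–Borwein Methods with Memory

### 3.1. Choice of Subspace

The method starts from $x_0$ and a nearby auxiliary point $x_{-1}$. With $s_k=x_{k+1}-x_k$, define

$$\alpha_i^k=\frac{\|s_{k-1}\|_i^2}{\|s_{k-1}\|^2},\qquad v_k=\arg\min_v\max_i\Big\{\frac{\langle\nabla F_i(x_k),v\rangle}{\alpha_i^k}+\frac12\|v\|^2\Big\}.\tag{1}$$

For a memory length $\ell\in\{1,2,\dots,\infty\}$, let

$$\Omega_k=\operatorname{span}\big(\{v_k\}\cup\{s_j:\max(0,k-\ell)\le j<k\}\big).$$

### 3.2. Selection of the Local Model

The **model method** uses the model of [2, 9]. It takes $d_0=v_0$ and $\bar\alpha^0=\alpha^0$, and $\bar\lambda^0$ is the dual solution of (1). For $k\ge1$, it forms

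$$B_k=\sum_i\frac{\bar\lambda_i^{k-1}}{\bar\alpha_i^{k-1}}A_i,\qquad \bar\alpha_i^k=\frac{\|s_{k-1}\|_i^2}{\langle s_{k-1},B_ks_{k-1}\rangle},\qquad q_i^k(d)=\frac{\langle\nabla F_i(x_k),d\rangle}{\bar\alpha_i^k}+\frac12\langle d,B_kd\rangle.$$

The direction $d_k$ minimizes $\max_iq_i^k$ on $\Omega_k$. The dual solution $\bar\lambda^k$ is a probability vector, supported on the active indices, with $\sum_i\bar\lambda_i^k\nabla q_i^k(d_k)\perp\Omega_k$.

Let $D_k(x)=\max_i\langle\nabla F_i(x),d_k\rangle/\bar\alpha_i^k$. The step $x_{k+1}=x_k+t_kd_k$ must satisfy the Wolfe conditions

$$\frac{F_i(x_{k+1})-F_i(x_k)}{\bar\alpha_i^k}\le\sigma_1t_kD_k(x_k)\quad\text{for all }i,\qquad D_k(x_{k+1})\ge\sigma_2D_k(x_k).$$

We assume $0<\sigma_1\le1/4$ and $\sigma_1\le\sigma_2<1$, and that $t_k=1$ is taken whenever it is acceptable.

The **exact method** instead takes

$$x_{k+1}=\arg\min_{x\in x_k+\Omega_k}\max_i\frac{F_i(x)-F_i(x_k)}{\alpha_i^k}.$$

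For $m=1$ and any $\ell$, this is the conjugate gradient method.

Finite differences of gradients are exact on quadratics. Hence the model method with $\ell=1$ is SMBBMO with its truncations and Cholesky correction inactive. Remark 1 returns to these safeguards.

### 3.3. Prescribing a Run

Consider a finite or infinite sequence $x_0,x_1,\dots$ with nonzero steps. To each step assign an index $j(k)<m$, and put

$$g_k=\nabla F_{j(k)}(x_k),\qquad p_{ik}=-\langle\nabla F_i(x_k),s_k\rangle.$$

Thus $F_i(x_k)-F_i(x_{k+1})=p_{ik}-\frac12\|s_k\|_i^2$.

We call the sequence **admissible** if each step satisfies the following conditions.

**(A1)** $g_k$ is a negative multiple of $s_k$ plus a combination of the $s_j$ with $\max(0,k-\ell)\le j<k$.

**(A2)** $\nabla F_m(x_{k+1})\perp s_j$ for $\max(0,k-\ell)\le j\le k$.

**(A3)** If $k\ge1$, then for all $i$,
$$\frac{\langle\nabla F_i(x_k),g_k\rangle}{\|s_{k-1}\|_i^2}\ge\frac{\|g_k\|^2}{\|s_{k-1}\|_{j(k)}^2}.$$

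**(A4)** For $i<m$ we have $p_{ik}\ge\frac23\|s_k\|_i^2$ and, if $k\ge1$,
$$\frac{p_{ik}}{\|s_{k-1}\|_i^2}\ge\frac{\|s_k\|_m^2}{\|s_{k-1}\|_m^2}.\tag{2}$$
Equality in (2) occurs for at most one $i<m$, and only if $\langle\nabla F_i(x_k),s_{k-1}\rangle\ne0$.

The sequence is **strongly admissible** if also $p_{i0}\ge\|s_0\|_i^2$ for $i<m$, and (2) remains true with $2p_{ik}-\|s_k\|_i^2$ in place of $p_{ik}$. The latter is automatic whenever $p_{ik}\ge\|s_k\|_i^2$.

Let $x^*$ minimize $F_m$, and write $\Delta_k=F_m(x_k)-F_m(x^*)$.

**Proposition 1.** Suppose that an admissible sequence satisfies, for some $\Lambda,N\ge1$ and all $i,k$,

$$\frac{I}{\Lambda N}\preceq A_i\preceq\Lambda I,\quad \frac1\Lambda\le\frac{p_{i0}}{\|s_0\|_m^2}\le\Lambda,\quad \|\nabla F_i(x_0)\|^2\le\Lambda\Delta_0,\quad F_i(x_k)-F_i(x^*)\ge\frac{\Delta_k}\Lambda.\tag{3}$$

Then the objectives extend to quadratics in two more variables, with $\kappa(F)\le8\Lambda^2N$, such that the following holds. The model method, started at a suitable $x_{-1}$ with a suitable arbitrarily close auxiliary point, generates $x_0,x_1,\dots$ with unit steps. Moreover,

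$$u_0(x_k)\ge\frac{\Delta_k}{6\Lambda^4\Delta_0}\,u_0(x_{-1}).\tag{4}$$

If the sequence is strongly admissible, the exact method generates it too.

*Proof.* **Extension.** Let $E$ be the original space, and adjoin orthonormal vectors $e,e'\perp E$. Put

$$h=\nabla F_m(x_0),\qquad \xi=3\Lambda\max_i\|\nabla F_i(x_0)\|,\qquad s_{-1}=-h-\xi e,\qquad x_{-1}=x_0-s_{-1}.$$

Let $\theta_i=p_{i0}/\|s_0\|_m^2$ for $i=j(0)$, and let $\theta_i$ be half this quotient for the other $i<m$. For $x\in E$, define

$$F_m(x+as_{-1}+a'e')=F_m(x)+\tfrac12a^2\|s_{-1}\|^2+\tfrac12a'^2,$$
$$F_i(x+ae+a'e')=F_i(x)+\tfrac12c_ia^2+\tfrac14\theta_ia'^2\qquad(i<m),$$

where $c_i=\theta_i+(\theta_i\|h\|^2-\|h\|_i^2)/\xi^2\in[\theta_i/2,2\theta_i]$. Then $\|s_{-1}\|_m=\|s_{-1}\|$ and $\|s_{-1}\|_i^2=\theta_i\|s_{-1}\|^2$.

The angle between $s_{-1}$ and $E$ has cosine at most $1/3$. Hence all the new Hessians have spectrum in $[1/(4\Lambda N),2\Lambda]$. Also,

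$$u_0(x_{-1})\le\Delta_0+\tfrac12\|s_{-1}\|^2\le6\Lambda^3\Delta_0,\qquad u_0(x_k)\ge\Delta_k/\Lambda.$$

This gives (4).

**The first step.** Displace the auxiliary point from $x_{-1}$ along $e'$. The first BB parameters are then $\alpha_m=1$ and $\alpha_i=\theta_i/2$. Testing against $E$, $s_{-1}$ and $e'$ gives $\nabla F_m(x_{-1})=-s_{-1}$. For $i<m$,

$$p_{i,-1}=\theta_i\|s_{-1}\|^2+\langle\nabla F_i(x_0),h\rangle\ge\tfrac34\theta_i\|s_{-1}\|^2.$$

By Lemma 1, the BB direction is $s_{-1}$, and only $m$ is active. Along the unit step, each $F_i/\alpha_i$ decreases by at least $\frac12\|s_{-1}\|^2$. Equality holds for $F_m$, which is minimized on this line at $x_0$. Both methods therefore move to $x_0$.

**The conditions after extension.** On $E$, the gradients of $F_i$ for $i<m$ are unchanged. The gradient of $F_m$ keeps its projection onto $E$ and is orthogonal to $s_{-1}$. Thus (A1)–(A4) persist, and (A2) also holds for $j=-1$.

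Since $g_0$ is a negative multiple of $s_0$ and $p_{m0}=\|s_0\|_m^2$, the choice of $\theta_i$ gives (A3) and (2) at $k=0$. Equality in (2) holds only for $j(0)$. For that index, $\langle g_0,s_{-1}\rangle=-\langle g_0,h\rangle$ is a nonzero multiple of $p_{m0}$.

**Induction.** Suppose that the method has reached $x_k$. By (A3) and Lemma 1, $v_k=-g_k/\alpha_{j(k)}^k$. By (A1) and (A2), $x_{k+1}$ minimizes $F_m$ on $x_k+\Omega_k$. Under strong admissibility, Lemma 1 shows that the exact method selects this point.

For the model method, assume inductively that $\bar\lambda^{k-1}$ is supported on $m$ and that $\bar\alpha_m^{k-1}=1$. Then $B_k=A_m$, $\bar\alpha_m^k=1$ and $q_m^k(d)=F_m(x_k+d)-F_m(x_k)$. Lemma 1 and (2) give $d_k=s_k$.

By (A2), $\langle s_k,s_{k-1}\rangle_m=0$. If some $i<m$ is active, testing the dual condition against $s_{k-1}$ gives $\bar\lambda_i^k\langle\nabla F_i(x_k),s_{k-1}\rangle=0$. By (A4), $\bar\lambda^k$ is again supported on $m$.

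Finally, each $F_i$ decreases by at least $p_{ik}/4$, and $D_k(x_{k+1})\ge0$. The unit step is accepted. ∎

## 4. Convergence Analysis

Each proof below constructs an admissible sequence satisfying (3) with $\Lambda$ independent of $N$. The theorem then follows from Proposition 1, after taking $N$ proportional to $\kappa$ and shifting indices by one.

### 4.1. Finite Memory

**Theorem 1.** For every finite $\ell\ge1$ there are $c_\ell,C_\ell>0$ with the following property. For all sufficiently large $\kappa$, there are two quadratics on $\mathbb R^{2\ell+6}$ with $\kappa(F)\le\kappa$, and initial points, for which the model method satisfies

$$d_k\in\operatorname{span}\{v_k\},\qquad u_0(x_k)\ge c_\ell(1-C_\ell/\kappa)^ku_0(x_0)\qquad\text{for all }k\ge0.$$

*Proof.* We construct a periodic gradient iteration for $F_1$, and then choose $F_2$ to make nearby steps conjugate.

**Step 1: the first objective.** Let $q=\ell+2$, $\tau_k=T^{\,k\bmod q}$ and $P(\lambda)=\prod_{k<q}(1-\tau_k\lambda)$. In Steps 1 and 2, asymptotic notation refers to $T\to\infty$.

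For $j\le q-2$, we have $P(z/\tau_j)=(1-z)R(z)$ with $|R|\to\infty$ uniformly on $[1/2,2]$. So $P$ takes each value $\pm1$ at a point $(1+o(1))/\tau_j$. Let $\lambda_j$ be the point with $P(\lambda_j)=1$. Also $P(z/\tau_{q-1})\to1-z$, so $P=-1$ at a point $(2+o(1))/\tau_{q-1}$.

Thus, for large $T$, the roots of $P^2-1$ are simple and consist of $0$ and $2q-1$ positive numbers. For fixed large $T$ and $\rho=1-1/N$ close to $1$, the roots of $P^2-\rho^2$ are distinct and positive. The smallest has order $1/N$, since $P'(0)<0$.

Let $A_1$ be diagonal with these roots, and set

$$F_1=\tfrac12\|x\|_1^2,\qquad g_k=A_1x_k,\qquad x_{k+1}=x_k-\tau_kg_k.$$

Every $q$ steps, each coordinate is multiplied by $\pm\rho$. Hence $x_{k+2q}=\rho^2x_k$, and the numbers

$$\omega_k=\frac{\|s_k\|_1^2}{p_{1k}}=\frac{\tau_k\langle g_k,A_1g_k\rangle}{\|g_k\|^2}=1-\frac{\langle g_k,g_{k+1}\rangle}{\|g_k\|^2}$$

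have period $q$. We regard $g_0$ as the free parameter. Then $g_k$, $s_k$ and $\omega_k$ extend continuously to $\rho=1$.

**Step 2: the initial gradient.** We arrange that all coordinates of $g_0$ are nonzero and

$$0<\omega_k<\tfrac32,\qquad\omega_k\ne1,\qquad\prod_{k<q}\omega_k=1.\tag{5}$$

Choose rapidly decreasing positive numbers $h_0,\dots,h_{q-2}$, with $h_{q-2}=1$, so that

$$\bar\omega:=\prod_{k\le q-2}\frac{h_k^2}{\sum_{j\ge k}h_j^2}\in(\tfrac34,1).$$

First take $\rho=1$. Give $g_0$ the coordinate $h_j$ at $\lambda_j$, the coordinate $\sqrt{\gamma/T}$ at the root $0$, and zero elsewhere. Here $\gamma$ ranges over $J=[\frac34,\frac{1+\bar\omega}2]$.

For $k\le q-1$, the coordinate of $g_k$ at $\lambda_j$ is $h_j(1+o(1))$ if $j\ge k$. If $j<k$, it is $h_j/\prod_{i=k}^{q-1}(1-\tau_i\lambda_j)$, because $P(\lambda_j)=1$. Substitution gives, uniformly on $J$,

$$\omega_k\to\frac{h_k^2}{\sum_{j\ge k}h_j^2}\quad(k\le q-2),\qquad \omega_{q-1}\to\frac1\gamma,\qquad T\langle g_{q-2},g_{q-1}\rangle\to\gamma-1<0.$$

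The last limit excludes $\omega_{q-2}=1$. For large $T$, the first two conditions of (5) therefore hold throughout $J$, and $\prod_{k<q}\omega_k-1$ has opposite signs at the endpoints of $J$.

Fix such a $T$. These properties persist when the zero coordinates receive a small fixed nonzero value and $\rho$ is close to $1$. The intermediate value theorem gives $\gamma\in J$ satisfying (5).

The eigenvalues are distinct and $g_0$ has no zero coordinate, so $s_0,\dots,s_{2q-1}$ is a basis. This also holds at $\rho=1$. By compactness, the basis matrix and its inverse are bounded independently of $N$.

**Step 3: the second objective.** Put $r=\rho^2$, and define

$$b_0=1,\qquad\frac{b_k}{b_{k-1}}=\frac{p_{1k}}{\|s_{k-1}\|_1^2}=\frac{\|s_k\|_1^2}{\omega_k\|s_{k-1}\|_1^2}.\tag{6}$$

By (5), $b_{k+q}=rb_k$. The numbers $b_0,\dots,b_{2q-1}$ are bounded above and away from zero, independently of $N$.

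Join two vertices of $\{0,\dots,2q-1\}$ if their cyclic distance is $q-1$ or $q$. We seek symmetric weights $W_{jk}$, positive on edges and zero elsewhere, with

$$rb_k=\sum_{j>k}W_{jk}+r\sum_{j<k}W_{jk}\qquad(0\le k<2q).\tag{7}$$

Let $b=\frac14\min_{k<q}b_k$. Give weight $b$ to the edges of distance $q-1$, and weight $b_k-2b$ to $\{k,k+q\}$ for $k<q$. This solves (7) up to $O(1-r)$.

At $r=1$, the system has full row rank. Indeed, if $a_j+a_k=0$ on every edge, the paths $k,\,k+q,\,k+1$ show that $a$ is constant, hence zero. A correction of size $O(1-r)$ therefore solves (7) exactly and keeps the edge weights bounded away from zero.

On the basis, define $\langle s_k,s_k\rangle_2=b_k$ and $\langle s_j,s_k\rangle_2=-W_{jk}$ for $j\ne k$. Set $F_2=\frac12\|x\|_2^2$. By (7),

$$\Big\|\sum_ka_ks_k\Big\|_2^2=\sum_{j<k}W_{jk}\big[(a_j-a_k)^2+(r^{-1}-1)a_j^2\big].$$

The graph is connected, so the spectrum of $A_2$ lies in $[c_\ell/N,C_\ell]$.

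**Step 4: admissibility.** Take $j(k)=1$, so that (A1) holds. Since $s_{k+2q}=rs_k$, we have $\|s_k\|_2^2=b_k$ for all $k$. We also have $\langle s_j,s_k\rangle_2=0$ for $1\le|j-k|\le\ell$.

The identity $(r-1)x_{k+1}=\sum_{j=k+1}^{k+2q}s_j$ and (7) give $\langle x_{k+1},s_k\rangle_2=0$. Together with conjugacy, this proves (A2).

By (6), both (A3) and (2) are equalities. The remaining requirements of (A4) are $\omega_k\le3/2$ and $\omega_{k-1}\ne1$, which hold by (5).

Over the first $2q$ steps, the decreases of both objectives are bounded above and away from zero. Self-similarity shows that $F_1(x_k)$ and $F_2(x_k)$ are comparable, uniformly in $k$ and $N$. This gives (3) with $x^*=0$. Finally, $\Delta_k\ge\Delta_{2qk}=\rho^{4k}\Delta_0$. ∎

### 4.2. Unlimited Memory and Two Objectives

**Theorem 2.** There is an absolute $c>0$ with the following property. For all sufficiently large $\kappa$, there are two quadratics with $\kappa(F)\le\kappa$, in dimension at most $\kappa$, and initial points, for which both methods with $\ell=\infty$ satisfy

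$$u_0(x_k)\ge c\,u_0(x_0)\qquad(0\le k\le c\kappa).$$

*Proof.* Let $N\ge11$, $K=1000$, $\eta=1/50$ and $\mu=\eta/(4N)$. Take a basis $s_0,\dots,s_{N-1}$ with $\langle s_j,s_k\rangle=K+\delta_{jk}$, and put $x_k=\sum_{j<k}s_j$.

For $1\le k<N$, let $(c_k,b_k)=(4,2)$ if $k$ is odd and $(1,1)$ if $k$ is even. Set $c_0=c_N=0$ and $b_0=4/5$. For $x=\sum a_ks_k$, define

$$F_1(x)=\frac12\sum_{k=1}^{N-1}c_k(a_k-a_{k-1})^2+\frac\mu2\|x\|^2-\eta\langle s_0,x\rangle,\qquad F_2(x)=\frac12\sum_{k=0}^{N-1}b_k(a_k-1)^2.$$

Since $\sum a_k^2\le\|x\|^2\le(1+KN)\sum a_k^2$, both spectra lie in $[c/N,11]$. Condition (A2) is immediate.

We have $\langle s_k-s_{k-1},x\rangle=a_k-a_{k-1}$. With $j(k)=1$, it follows that $g_0=-\eta s_0$ and

$$-g_k=c_k(s_k-s_{k-1})+w_k,\qquad w_k=\eta s_0-\mu x_k\qquad(1\le k<N).$$

This proves (A1).

The coordinates of $w_k$ have sum in $[3\eta/4,\eta]$ and sum of squares at most $\eta^2$. Also $\langle w_k,s_k-s_{k-1}\rangle\le\mu$. Hence, for $1\le k<N$,

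$$\|g_k\|^2\le2c_k^2+8\mu+(K+1)\eta^2<\tfrac52c_k^2.$$

For $0\le k<N$,

$$p_{1k}\ge\tfrac34K\eta=15,\qquad \|s_k\|_1^2=c_k+c_{k+1}+\mu(K+1),\qquad \mu(K+1)<\tfrac12.$$

Let $\theta_k=\|s_{k-1}\|_1^2/b_{k-1}$ for $k\ge1$. Then $\theta_kb_k$ lies in $[10,11.25]$ for odd $k$, and in $[2.5,2.75]$ for even $k$. Therefore

$$\theta_k\langle\nabla F_2(x_k),g_k\rangle=\theta_kb_kc_k\ge\tfrac52c_k^2>\|g_k\|^2,\qquad p_{1k}>\theta_kb_k.$$

These are (A3) and (2). Since also $p_{1k}>\|s_k\|_1^2$, the sequence is strongly admissible.

Here $x^*=x_N$ and $\Delta_k=\frac12\sum_{j\ge k}b_j$. Each step decreases $F_1$ more than $F_2$. Moreover, $p_{10}=\eta(K+1)$, $\|g_0\|^2<1\le\Delta_0$ and $\|\nabla F_2(x_0)\|^2\le4\Delta_0$. Thus (3) holds. Finally, $\Delta_k\ge\Delta_0/5$ for $k\le N/2$. ∎

### 4.3. Unlimited Memory at Every Accuracy

To obtain the factor $\log(1/\varepsilon)$, we repeat a slow phase on successively smaller scales. Two objectives alternately supply the directions within a phase. A third starts each phase, a fourth leads to the next, and the fifth selects the iterates.

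**Theorem 3.** There are absolute $c,C,\kappa_0>0$ with the following property. For every $\kappa\ge\kappa_0$ and every integer $\bar k\ge1$, there are five quadratics with $\kappa(F)\le\kappa$, in dimension $O(\bar k+\kappa)$, and initial points, for which both methods with $\ell=\infty$ satisfy

$$u_0(x_k)\ge c(1-C/\kappa)^ku_0(x_0)\qquad(0\le k\le\bar k).$$

*Proof.* Set $M=100$. We fix a small $\eta>0$, then a small $\delta>0$, and let $N$ be any large even integer. Put

$$U=1/\eta,\qquad\mu=\frac\eta{2N},\qquad\eta'=2\eta-\mu.$$

Constants in $O(\cdot)$ are independent of $\eta,\delta,N$. The symbol $o(1)$ refers to $\delta\to0$ and $N\to\infty$ with $\eta$ fixed. All estimates are uniform in the number of phases.

**Step 1: one phase.** Let $H$ have orthonormal basis $e_t,e_z,e_0,\dots,e_{N-1}$, with coordinates $t,z,y_0,\dots,y_{N-1}$. Define

$$x_k=U(2N-k)e_t+(-1)^ke_z-\sum_{j<k}e_j\qquad(0\le k\le N).$$

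Then $-s_k=Ue_t+2(-1)^ke_z+e_k$ for $k<N$. Let $V$ be the span of these steps, and set

$$Y=\sum_{k=1}^{N-1}(y_k-y_{k-1})^2,\qquad\varphi_\chi=y_0+\chi z\quad(\chi=\pm1),$$
$$d=-\eta s_0-\mu x_0=\eta'e_z+\eta e_0,\qquad w=2x_N-x_0=e_z-2\sum_je_j.$$

Define four quadratic forms, with $\chi=(-1)^i$ in the first line:

$$\begin{aligned}2f_i&=\mu\|x\|^2+Y+(4-\eta+\chi\eta')z^2+2\chi\eta z\varphi_\chi+M\varphi_\chi^2\qquad(i=1,2),\\ 2f_3&=\mu\|x\|^2+MY+\langle d,x\rangle^2/\eta',\\ 2f_4&=\mu\|x\|^2+20MY+\varphi_1^2+(U-1)\mu\langle w,x\rangle^2/(2N+1).\end{aligned}$$

Their spectra lie in $[\mu,C]$. Note that $\langle d,x_0\rangle=\eta'$ and $\langle w,x_N\rangle=2N+1$. Also $\varphi_\chi(x_k)=0$ when $k\ge1$ and $\chi=(-1)^k$. Differentiation gives

$$\begin{aligned}\nabla f_3(x_0)&=-\eta s_0,\\ \nabla f_i(x_k)&=s_{k-1}-s_k-\eta s_0+\mu(x_k-x_0)\qquad(i\le2,\ 1\le k<N,\ k\equiv i\bmod2),\\ \nabla f_4(x_N)&=\mu x_N+(U-1)\mu w\in\frac{x_N}{2N}+V.\end{aligned}\tag{8}$$

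**Step 2: joining the phases.** Take an orthogonal sum of finitely many copies of $H$, enough for $\bar k$ steps. Write its elements as $X=(X^0,X^1,\dots)$. Phase $\nu$ visits $\delta^\nu x_0,\dots,\delta^\nu x_N$ in copy $\nu$, with all other components zero. We call the step between two phases a *jump*.

Let $F_i(X)=\sum_\nu f_i(X^\nu)$ for $i\le3$, and

$$F_4(X)=\sum_\nu f_4(X^\nu)-\frac\delta{2N}\sum_\nu\langle\psi,X^\nu\rangle\langle x_0,X^{\nu+1}\rangle,\qquad\psi=\frac{x_0-x_N}{\langle x_0-x_N,x_N\rangle}\in V.$$

Since $\|\psi\|\|x_0\|\le3$, the coupling term has size $o(1)\mu\|X\|^2$. All four spectra therefore lie in $[\mu/2,C]$.

Within each phase, take $j(0)=3$, $j(N)=4$, and otherwise $j(k)\in\{1,2\}$ with the parity of $k$. At the end of phase $\nu$, the coupling adds $-\delta^{\nu+1}x_0/(2N)$ to the gradient in copy $\nu+1$. It also adds a multiple of $\psi$ in copy $\nu-1$, if that copy exists. By (8), this gradient is $-1/(2N)$ times the jump, plus earlier steps. So (A1) holds everywhere.

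**Step 3: the fifth objective.** For this definition only, append a last jump to the origin. The steps and the copies of $e_z$ then form a basis. Declare this basis $A_5$-orthogonal, with squared norms

- $\delta^{2\nu}$ for a step within phase $\nu$;
- $\beta N\delta^{2\nu}$ for the jump leaving phase $\nu$;
- $1/N$ for each copy of $e_z$.

Here

$$\beta=\frac{2f_3(x_N)+2\delta^2f_3(x_0)}{N(U+5\eta)}=\frac{(1+o(1))U}{2(U+5\eta)}\in[\tfrac14,1].\tag{9}$$

Set $F_5=\frac12\|X\|_5^2$. Each iterate is minus the sum of the later steps, so (A2) holds.

To bound the spectrum, first use one copy, whose jump is $-x_N$. Put

$$\pi=\frac{\eta t-\sum_j y_j}{2N},\qquad \zeta=z-2\sum_j(-1)^jy_j-\pi.$$

Then $x=-\sum_j(y_j+\pi)s_j+\pi x_N+\zeta e_z$, so the squared norm in this copy is

$$|x|^2=\sum_j(y_j+\pi)^2+\beta N\pi^2+\zeta^2/N.$$

Cauchy–Schwarz gives $|x|^2\le C\|x\|^2$. Conversely, $\sum y_j^2\le C|x|^2$, and solving for $t,z$ gives $t^2+z^2\le CN|x|^2$. Here $C$ may depend on $\eta$.

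Now consider the linear map that adds $\delta x_0$ in the next copy to each basis vector $-x_N$ except the last, and fixes the other basis vectors. It carries the direct sum of the norms $|\cdot|$ to $\|\cdot\|_5$. In the direct sum norm, it differs from the identity by at most $\delta|x_0|/|x_N|\le\sqrt5\,\delta$. Hence the spectrum of $A_5$ lies in $[c/N,C]$.

**Step 4: conditions (A3) and (A4).** Normalize the current phase to scale $1$, and let $\tau_k=1-k/(2N)$. For $0\le k<N$, the definitions give

$$M\le\|s_k\|_1^2,\|s_k\|_2^2\le10M,\qquad M\le\|s_k\|_3^2\le3M,\qquad20M\le\|s_k\|_4^2\le41M,$$
$$p_{ik}=\tau_kU+O(1)\ge U/3\ge\|s_k\|_i^2\qquad(i\le4).\tag{10}$$

*Interior steps, $1\le k<N$.* With $\chi=(-1)^k$, we have

$$g_k=\tau_ke_t+e_k-e_{k-1}+4\chi e_z+O(\eta).$$

Thus $\|g_k\|^2\le20$, and the right side of (A3) is at most $1/5$. Up to $O(\eta)+o(1)$, the gradients of $F_{3-j(k)}$, $F_3$ and $F_4$ are respectively

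$$g_k+2M(\chi e_z-e_0),\qquad\tau_ke_t+M(e_k-e_{k-1}),\qquad\tau_ke_t+20M(e_k-e_{k-1})+(\chi-1)(e_0+e_z).$$

Their inner products with $g_k$ are at least $8M-1$, $2M-1$ and $40M-1$. For $F_5$, the inner product is $1$. Thus the left side of (A3) exceeds $1/2$ for each $i\ne j(k)$. By (10), inequality (2) is strict for small $\eta$.

*Jumps, $k=N$.* Here $g_N=\frac12e_t+o(1)$, so the right side of (A3) is at most $(\frac14+o(1))/(20M)$. The left side is at least $(\frac14+o(1))/(10M)$ for $i\le3$, and equals $\beta/2$ for $i=5$.

For $i\le4$, both $p_{iN}$ and $\|s_N\|_i^2$ equal $(1+o(1))UN/2$. The right side of (2) is $\beta N\le N$. For small $\eta$, (2) is therefore strict, even with $2p_{iN}-\|s_N\|_i^2$ in place of $p_{iN}$.

*First steps after a jump, $k=0$.* Direct evaluation gives

$$p_{i0}=U+8+M(2+(-1)^i)+O(\eta)\quad(i=1,2),$$
$$p_{30}=U+5\eta,\qquad p_{40}=U+3+o(1),\qquad p_{50}=1.\tag{11}$$

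The preceding jump $s_{-1}$ has $\|s_{-1}\|_i^2=(1+o(1))\delta^{-2}UN/2$ for $i\le4$. By (9) and (11), the quotients $p_{i0}/\|s_{-1}\|_i^2$ are equal for $i=3,5$ and strictly larger for $i=1,2,4$. Since $g_0=-\eta s_0$, this proves (A3) and (2). The equality is permitted because $\langle\nabla F_3(x_0),s_{-1}\rangle=2f_3(x_0)>0$.

The sequence is therefore strongly admissible.

**Step 5: the rate.** Throughout phase $\nu$, all five objective values are comparable to $N\delta^{2\nu}$. With (11) and the spectral bounds, this gives (3) with $x^*=0$. Each phase takes $N+1$ steps, so $\Delta_k\ge c\,\delta^{2k/(N+1)}\Delta_0$. Since $\eta$ and $\delta$ are absolute constants, the theorem follows. ∎

**Remark 1 (conventions and safeguards).** In [9], the weights in $B_k$ are printed as $\bar\lambda_i\bar\alpha_i$, whereas [2] has $\bar\lambda_i/\bar\alpha_i$. Our runs have $\bar\lambda_m=\bar\alpha_m=1$, so the results cover both conventions.

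In Theorems 1 and 2, all $\alpha_i^k$ and $\bar\alpha_i^k$ stay in a compact subset of $(0,\infty)$ independent of $\kappa$. For $\ell=1$, the scaled $2\times2$ matrix tested by the Cholesky correction is diagonal, with entries $\alpha_m^{k+1}$ and $\alpha_m^k$. These two theorems therefore hold with sufficiently wide safeguards fixed independently of $\kappa$. In Theorem 3, the lower truncation level must be at most $c/\kappa$.

### 4.4. Steepest Descent Directions

Setting every $\alpha_i^k=1$ makes $v_k$ the steepest common descent direction of [4].

**Corollary 1.** Consider the exact method with $\ell=\infty$ and all $\alpha_i^k=1$. Let $\kappa$ exceed, and $\varepsilon$ lie below, suitable absolute constants. Over quadratics of arbitrary dimension with $\kappa(F)\le\kappa$, the worst-case number of iterations to reach relative accuracy $\varepsilon$ is $\Omega(\kappa)$ for $m\ge2$. It is $\Theta(\kappa\log(1/\varepsilon))$ for $m\ge5$.

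*Proof.* The upper bound is the standard steepest descent estimate (compare [3]). Let all spectra lie in $[\mu,L]$. The step $v_k/L$ decreases each objective by at least $\|v_k\|^2/(2L)$, so the exact step does too. Since $-v_k$ is a convex combination of the gradients, $u_0(x_k)\le\|v_k\|^2/(2\mu)$. Hence $u_0(x_{k+1})\le(1-\mu/L)u_0(x_k)$.

For the lower bounds, start directly at $x_0$. By Lemma 1, the method follows any sequence satisfying (A1), (A2) and

$$\langle\nabla F_i(x_k),g_k\rangle\ge\|g_k\|^2,\qquad F_i(x_k)-F_i(x_{k+1})\ge\tfrac12\|s_k\|_m^2\qquad\text{for all }i,k.\tag{12}$$

In Theorem 2, replace every $b_k$ by $21$. The first inequality follows from $21c_k\ge\frac52c_k^2$ and $21\eta\ge(K+1)\eta^2$. The second holds because $F_1$ decreases by more than $12$ at each step.

In Theorem 3, multiply $F_4$ by $1-\eta$. Change the normalized squared $A_5$-norms to $3U/2$ for first steps, $U/2$ for interior steps and $UN/4$ for jumps. This affects only the constants in the spectral and value estimates. We check (12).

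- At first steps, (11) shows that $p_{30}$ is the smallest slope. The decreases for $i\le4$ are $U-O(1)\ge3U/4$.
- At interior steps, the inner products for $i\ne j(k)$ exceed $20$. The decreases for $i\le4$ are at least $U/2-O(1)\ge U/4$.
- At jumps, $\|g_N\|^2=(1-\eta)^2/4+o(1)$, while the other inner products are at least $(1-\eta)/4+o(1)$. The decreases for $i\le4$ are at least $(1-\eta+o(1))UN/4\ge UN/8$.

In both constructions $u_0(x_0)\le\Delta_0$ and $u_0(x_k)\ge c\Delta_k$, so the earlier estimates of $\Delta_k$ apply. Repeating an objective covers larger $m$. ∎

## 5. Conclusions

No memory length gives SMBBMO the conjugate gradient rate on all strongly convex quadratic problems. In our examples, the stored steps are conjugate for one Hessian, and each iterate is Pareto optimal in its search space. Progress is slow because the new directions come from the other objectives.

### Outlook

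- **Fewer objectives.** With unlimited memory and $2\le m\le4$, we prove $\Omega(\kappa)$ but not $\Omega(\kappa\log(1/\varepsilon))$. Whether the delay can recur at every scale in these cases remains open.
- **Typical runs.** The constructions use special initial points and exact ties in the subproblems. They make no claim about random instances, such as those tested in [2, 9].
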